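\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hy}{\hat{y}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\td}{trdeg}

\begin{document}

\title{Exact parameter varieties of single-output polynomial state-space models: a sharp count of time points and derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
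We consider a single-output state-space model that is polynomial in its states and inputs, and a noise-free analytic input-output signal whose derivatives up to order $k_i$ are measured at times $t_1,\dots,t_m$. We ask when the variety of all parameters and states that reproduce the signal near a measurement time is given by one algebraic rule. The rule uses the measured values but not the times, and it must be correct for every signal at almost all times. We prove that such a rule exists if and only if $\sum_i\max(k_i+1-\nu,0)>R-\nu$, where $R$ and $\nu$ are two transcendence degrees attached to the model. Equivalently, it exists if and only if the model imposes at least one polynomial relation on the measured values.

In particular, for $N$ states and $n$ parameters, it suffices to measure up to order $N$ at $n+1$ times, or up to order $N+n$ at one time, whatever the degree of the model. The parameters, initial state and input may be arbitrarily degenerate, and the signal need not come from the model. In this setting, the result removes the nonsingularity and extension hypotheses from the theorems of Komatsu and Yaguchi, and it replaces the matching of finitely many derivatives by the reproduction of the signal.

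\medskip
\noindent\emph{Keywords:} unidentifiable model, parameter variety, observation algebra, experiment design, Gr\"obner basis.
\end{abstract}

\section{Introduction}

This study concerns the recovery of all the parameters of a state-space model that are compatible with one observed signal. For an unidentifiable model there are many such parameters, and conclusions about the modelled system should take all of them into account.

Komatsu and Yaguchi \cite{KY} introduced the parameter variety for this purpose. It consists of the parameters for which, at each measurement time, some state matches the measured derivatives of orders at most $N$, the number of states. Their method computes the input-output equation
\begin{equation}\label{eq:io}
\sum_{l=1}^{L}c_l(a)\,f_l(u,y,\dot u,\dot y,\dots)=f_{L+1}(u,y,\dot u,\dot y,\dots),
\end{equation}
evaluates it at $L$ times, and solves for the values $v_l$ of the coefficients. If the resulting $L\times L$ matrix is nonsingular, the parameter variety is contained in $\{a\mid c(a)=v\}$ \cite[Theorem 5.1]{KY}. Equality is obtained under a further extension condition on a Gr\"obner basis \cite[Theorem 5.2]{KY}.

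The following example shows what is left open. Let $q\ge2$, and suppose that $\hy\equiv0$ is observed for the model
\begin{equation}\label{eq:toy}
\dot x=a,\qquad y=x^q .
\end{equation}
The input-output equation is $(qa)^qy^{q-1}=\dot y^q$, so the matrix is zero at every time. Moreover, the state $x=0$ matches all derivatives of order less than $q$, for every $a$. The parameter variety of \cite{KY} is thus the whole line, however many times are used, although only $a=0$ reproduces the signal. This suggests that an exact answer requires more derivatives as the degree grows. We show that it does not.

The existing approaches can be divided into three groups.
\begin{itemize}
\item \emph{Generic trajectories.} Derivatives up to order $N+n$, where $n$ is the number of parameters, suffice to generate all the observable functions \cite{HOPY,DPR}. At most $n+1$ independent generic experiments, each with all its derivatives, identify whatever several experiments can identify \cite{OPPS}. These results exclude degenerate parameters, initial states and inputs. The nonsingularity hypothesis above can fail even for generic trajectories \cite{OPPS,OPT}. For identifiable systems, the exchange of time points for derivatives is discussed in \cite{KIRR}.
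\item \emph{All trajectories.} Differential elimination with inequations describes the signals of a model exactly \cite{Diop,LR}, through conditions on the signal as a function. One can also differentiate the model until a chain of ideals stabilizes \cite{GR}. The number of differentiations needed for such a plain prolongation grows with the degree \cite[Proposition 1]{OPV}.
\item \emph{Transcendental methods.} For an analytic response with $s$ unknowns, $s+1$ generic samples separate a given point from all points distinguishable from it, and $2s+1$ do so for all pairs \cite{Son02,Son26}. The resulting equations involve the flow of the model and are in general not algebraic.
\end{itemize}

We work with single-output polynomial models and noise-free analytic signals. Like the method of \cite{KY}, our rules are algebraic in the measured values and do not use the times. They must be correct for every signal, at almost all times. In this setting,
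\begin{enumerate}
\item we determine, for every model, exactly which numbers of time points and derivatives yield the variety of all parameters and states that reproduce the signal (Theorem \ref{thm:main}). Below the threshold, no semialgebraic test can even separate the signals of the model from those that it cannot reproduce;
\item we show that the threshold drops by at most one if the signal is known to come from the model (Theorem \ref{thm:promise});
\item we give a Gr\"obner basis procedure for the designs with $\sum_i\max(k_i+1-N,0)\ge n+1$, which are sufficient for every model (Algorithm \ref{alg} and Theorem \ref{thm:alg}).
\end{enumerate}
In particular, the derivative order used in \cite{KY} is always sufficient, and $r+1$ time points are then enough, where $r\le\min(n,L)$ is the number of algebraically independent coefficients in \eqref{eq:io} (Corollary \ref{cor}).

\begin{remark}
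Several tools are taken from earlier work. Alternating differentiation with the passage to radicals or prime components is used in \cite{DJS,OPV}. Recovering a field of definition when a transcendence degree stops dropping along independent copies of a solution is the idea of \cite{OPPS}. The link between observation algebras and the order of input-output equations is due to Wang and Sontag \cite{WS}. The new step is a count that is made one derivative at a time, for every component of the solution set of an arbitrary signal, and that loses at most $\nu$ between two time points.
\end{remark}

Section \ref{sec:def} gives the definitions, and Section \ref{sec:method} describes the method. Section \ref{sec:app} treats the viral model studied in \cite{KY}. The theorems and their proofs are in Section \ref{sec:theory}.

\section{Definitions}\label{sec:def}

We consider models
\begin{equation}\label{eq:model}
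\dot x=f(x,u;a),\qquad y=g(x,u;a),
\end{equation}
with $N$ states, $M\ge0$ inputs, one output and $n$ parameters. Here $f$ and $g$ are polynomials in $(x,u)$ with coefficients in $\R[a,1/\Delta]$, for a nonzero polynomial $\Delta(a)$. Let $\Bbbk\subset\C$ be the algebraic closure of the field generated by the real numbers occurring in the model; it is countable. Put $A=\Bbbk[a,1/\Delta,x]$. This is the coordinate ring of the variety $\X$ of pairs $p=(a,x)$ with $\Delta(a)\ne0$.

A \emph{signal} is a real-analytic map $z=(\hu,\hy)\colon I\to\R^{M+1}$ on an open interval. It is \emph{generated by the model} if $\hy$ is the output of a real solution of \eqref{eq:model} on $I$ with input $\hu$ and a real parameter.

\begin{definition}
The \emph{exact variety} $V(t)\subset\X(\C)$ of a signal at $t\in I$ is the set of pairs $(a,x)$ such that the local solution with parameter $a$, input $\hu$ and state $x$ at time $t$ has output $\hy$ in a neighbourhood of $t$.
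\end{definition}

This is an algebraic variety, since it is defined by the vanishing at $t$ of all derivatives of the output error. The feasible parameters are obtained by projecting its real points, after imposing any constraints such as positivity. If the solutions concerned exist on all of $I$, the identity theorem shows that this projection is the set of parameters that reproduce the whole signal.

A \emph{design} is a tuple $(k_1,\dots,k_m)$ of nonnegative integers. For $\bt=(t_1,\dots,t_m)\in I^m$, the \emph{measurement vector} is
\[
J(\bt)=(J_1,\dots,J_m),\qquad J_i=\bigl(z(t_i),\dot z(t_i),\dots,z^{(k_i)}(t_i)\bigr).
\]
A \emph{rule} is a constructible set $\Phi$ of pairs $(J,p)$, that is, a finite Boolean combination of polynomial equations. We write $\Phi_J=\{p\mid(J,p)\in\Phi\}$.

\begin{definition}
A design is \emph{exact} if there are an index $i$ and a rule $\Phi$ such that, for every signal, $\Phi_{J(\bt)}=V(t_i)$ for almost all $\bt\in I^m$.
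\end{definition}

The exceptional times depend on the signal. They cannot be dispensed with, because every measurement vector also arises from a signal that the model cannot reproduce (see the proof of Theorem \ref{thm:main}).

Next, we attach two integers to the model. Expand $f=\sum_\alpha u^\alpha f_\alpha$ and $g=\sum_\alpha u^\alpha g_\alpha$ in monomials of the input, and let $\xi_\alpha=f_\alpha\cdot\partial/\partial x$. A subvariety of $\X$ is \emph{invariant} if its ideal is stable under all $\xi_\alpha$. The \emph{orbit closure} of a point is the smallest invariant subvariety containing it.

\begin{definition}
The \emph{observation algebra} $\Ob$ is the smallest $\Bbbk$-subalgebra of $A$ that contains all $g_\alpha$ and is stable under all $\xi_\alpha$. Let $R=\td_\Bbbk\Ob$. Let $\nu$ be the largest number of elements of $\Ob$ that are algebraically independent over $\C$ on the orbit closure of some point of $\X(\C)$. We put
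\[
\rho=R-\nu,\qquad e_i=(k_i+1-\nu)_+,\qquad\text{where } s_+=\max(s,0).
\]
\end{definition}

Informally, $R$ combinations of parameters and states influence the output; $\nu$ of them vary along a trajectory and $\rho$ are conserved. We have $R\le N+n$ and $\nu\le\min(N,R)$. The algebra $\Ob$ need not be finitely generated.

\section{Proposed method}\label{sec:method}

\subsection{Step 1: Choice of the design}

By Theorem \ref{thm:main}, a design is exact if and only if
\begin{equation}\label{eq:count}
e_1+\dots+e_m\ge\rho+1 .
\end{equation}
The value of $\nu$ depends on the first integrals of the model, and we do not give an algorithm for it. It is not needed in order to choose an exact design, because \eqref{eq:count} follows from
\begin{equation}\label{eq:universal}
\sum_{i=1}^m(k_i+1-N)_+\ge n+1 .
\end{equation}
Corollary \ref{cor} also gives a sufficient condition that is read off from \eqref{eq:io}.

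\subsection{Step 2: Extraction of the exact variety}

For $-1\le k\le k_i$, let
\begin{equation}\label{eq:fields}
F_{i,k}=\text{the algebraic closure of }\Bbbk\bigl(J_1,\dots,J_{i-1},z(t_i),\dots,z^{(k)}(t_i)\bigr).
\end{equation}
For almost all $\bt$, every polynomial relation over $\Bbbk$ among the measured numbers holds identically in $\bt$. Differentiation with respect to $t_i$ then induces a derivation $\partial_i\colon F_{i,k-1}\to F_{i,k}$ for $0\le k\le k_i$. It kills $\Bbbk$ and $J_1,\dots,J_{i-1}$, and it sends $z^{(j)}(t_i)$ to $z^{(j+1)}(t_i)$. Letting $\partial_i$ act on the coefficients of polynomials in $(a,x)$, put
\begin{equation}\label{eq:DG}
D_i=\partial_i+\sum_\alpha\hu(t_i)^\alpha\xi_\alpha,\qquad G_i=\sum_\alpha\hu(t_i)^\alpha g_\alpha-\hy(t_i).
\end{equation}

\begin{algorithm}\label{alg}
Computation of the exact variety.

\noindent Input: the model, and $J(\bt)$ for a design satisfying \eqref{eq:universal}, numbered so that $k_m\ge N$.

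\noindent Output: $V(t_m)$, for almost all $\bt$.
\begin{enumerate}
\item Let the list $\mathcal L$ consist of the zero ideal.
\item For $i=1,\dots,m$:
\begin{enumerate}
\item for $k=0,\dots,k_i$, replace each $\mathfrak p\in\mathcal L$ by the minimal primes of $\mathfrak p+\langle G_i,D_i\mathfrak p\rangle$ in $F_{i,k}[a,1/\Delta,x]$;
\item if $i<m$, replace each $\mathfrak p\in\mathcal L$ by the ideal generated by its elements that do not involve $x$.
\end{enumerate}
\item Return the union of the zero sets of the primes that were left unchanged by the last replacement, the one with $i=m$ and $k=k_m$.
\end{enumerate}
\end{algorithm}

A prime stays in the list even if it contains another member. The steps are prime decompositions and eliminations, so they are Gr\"obner basis computations. They require exact arithmetic and factorization over the field generated by the data.

\begin{example}
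Apply the algorithm to \eqref{eq:toy} with $\hy\equiv0$ and the design $(2)$. The first replacement gives $\langle x\rangle$, the minimal prime of $\langle x^q\rangle$. The second gives $\langle x,a\rangle$, and the third changes nothing. Thus $a=0$ is found from two derivatives, for every $q$.
\end{example}

\section{Application to viral dynamics}\label{sec:app}

The hepatitis C model of \cite{Neumann}, in the form used in \cite{KY} and with a free initial state, is
\[
\dot x_2=\frac{a_4a_7}{a_6}x_3-a_4x_2,\qquad \dot x_3=(1-a_5)a_6x_2-a_7x_3,\qquad y=x_3 .
\]
Its input-output equation is $\ddot y+c_2\dot y+c_1y=0$, where $c_1=a_4a_5a_7$ and $c_2=a_4+a_7$. The fraction field of $\Ob$ is $\Bbbk(y,\dot y,c_1,c_2)$, so $R=4$. A generic output is a sum of two exponentials whose rates have an irrational ratio, so $\nu=2$. Hence a design is exact if and only if $\sum_i(k_i-1)_+\ge3$. Up to order, the minimal exact designs are $(2,2,2)$, $(2,3)$ and $(4)$.

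For $(2,2,2)$ a rule can be written down directly. Let $W$ be the $3\times3$ matrix with rows $(\hy,\dot\hy,\ddot\hy)(t_i)$. For almost all $\bt$, its kernel is the space of constant linear relations among $\hy,\dot\hy,\ddot\hy$. Then $V(t_3)$ is given by
\[
W(c_1,c_2,1)^{\top}=0,\qquad x_3=\hy(t_3),\qquad(1-a_5)a_6x_2=\dot\hy(t_3)+a_7\hy(t_3).
\]

Consider a decay with a single phase, $\hy=Ce^{-\lambda t}$ with $C\lambda\ne0$. The $2\times2$ matrix of \cite{KY} is singular for every pair of times, so the theorems of \cite{KY} do not apply. The rule above gives the feasible parameters (with $a_6\neq0$) as
\[
(\lambda-a_4)(\lambda-a_7)=a_4a_7(1-a_5),\qquad\text{and}\quad a_5\ne1\ \text{ or }\ a_7=\lambda .
\]
This is an irreducible hypersurface with a nonempty set of lower dimension removed. The feasible parameters therefore need not form a closed variety, which is why we keep the state in $V(t)$.

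\begin{remark}
An exact design may use fewer derivatives than the input-output equation contains. For $\dot x_1=x_2$, $\dot x_2=-ax_1$, $y=x_1$, that equation has order two. However, $x_2^2+ax_1^2$ is conserved, so $\nu=1$, while $R=3$. The design $(1,1,1)$ is therefore exact.
\end{remark}

\section{Theoretical aspects of the method}\label{sec:theory}

\subsection{Mathematical formulations}

We use two theorems of Seidenberg.
\begin{itemize}
\item[(S1)] In a Noetherian $\mathbb Q$-algebra, the minimal primes of an ideal that is stable under a derivation are stable under it \cite{Sei67}.
\item[(S2)] The length of a strictly ascending chain of ideals in $K[X_1,\dots,X_s]$, whose $j$-th member is generated in degrees at most $\delta(j)$, is bounded in terms of $s$ and the function $\delta$, independently of the field $K$ \cite{Sei71}.
\end{itemize}
We also use that a domain over an algebraically closed field $F$ remains a domain after extension of scalars. In particular, the components of a variety defined over $F$ are defined over $F$.

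For a field $K\supset\Bbbk$, put $A_K=K\otimes_\Bbbk A$ and $\Ob_K=K\otimes_\Bbbk\Ob$. The $\xi_\alpha$ act $K$-linearly on these rings. For a word $w$ in the indices $\alpha$, possibly empty, let $\xi_w$ be the corresponding composition. The largest ideal stable under all $\xi_\alpha$ inside an ideal $\mathfrak a\subset A_K$ is
\[
\mathfrak a^\#=\{\varphi\mid\xi_w\varphi\in\mathfrak a\text{ for all }w\}.
\]
If $\mathfrak a$ is prime, so is $\mathfrak a^\#$: a minimal prime of $\mathfrak a^\#$ inside $\mathfrak a$ is stable by (S1), and hence equals $\mathfrak a^\#$. Expanding in a basis of a field extension shows that the operation commutes with extension of scalars.

Let $K$ be algebraically closed, and let $Z\subset\X(K)$ be an irreducible subvariety with ideal $\mathcal I(Z)$. We write $Z^\#$ for the zero set of $\mathcal I(Z)^\#$. It is the smallest invariant variety containing $Z$, and it is irreducible. For an algebraically closed field $F$ with $\Bbbk\subset F\subset K$, define
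\[
d(Z/F)=\td_F\,\Ob_F/(\mathcal I(Z)\cap\Ob_F)\le R .
\]
This number is nondecreasing in $Z$ and nonincreasing in $F$. If $Z$ is defined over $F$, it does not change when $F$ is enlarged.

\begin{lemma}\label{lem:hull}
(i) The maximum defining $\nu$ is attained at every point whose coordinates are algebraically independent over $\Bbbk$.

(ii) For all $Z$ and $F$ as above, $d(Z^\#/F)\le d(Z/F)+\nu$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a finite tuple in $\Ob$, and let $P$ be a polynomial of bounded degree with unknown coefficients. Then $P(\varphi)$ vanishes on the orbit closure of $p$ if and only if
\begin{equation}\label{eq:linear}
\bigl(\xi_wP(\varphi)\bigr)(p)=0\quad\text{for all }w .
\end{equation}
This is a linear system in the coefficients of $P$, and its entries are values at $p$ of elements of $\Ob$. It has a nonzero solution if and only if its maximal minors vanish at $p$. If they vanish at a point with algebraically independent coordinates, they vanish everywhere. This proves (i).

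For (ii), let $\eta$ be the generic point of $Z$, with coordinates in $K(Z)$. Let $\Lambda$ be the field generated over $F$ by the values of $\Ob$ at $\eta$, so that $\td_F\Lambda=d(Z/F)$. Put
\[
\mathfrak n=\{\psi\in\Ob_\Lambda\mid(\xi_w\psi)(\eta)=0\text{ for all }w\}.
\]
This ideal is prime, because it is the contraction of $\mathfrak m^\#$, where $\mathfrak m\subset A_{K(Z)}$ is the ideal of $\eta$. Also, $\mathfrak n\cap\Ob_F=\mathcal I(Z^\#)\cap\Ob_F$.

The field $\Bbbk(\eta)$ embeds in $\C$ over $\Bbbk$. By the definition of $\nu$, for any $\nu+1$ elements of $\Ob$ the system \eqref{eq:linear} at $\eta$ therefore has a nonzero solution in some degree. Its entries lie in $\Lambda$, so it has such a solution over $\Lambda$. Thus $\td_\Lambda\Ob_\Lambda/\mathfrak n\le\nu$, and
\[
d(Z^\#/F)\le\td_F\Ob_\Lambda/\mathfrak n\le d(Z/F)+\nu .\qedhere
\]
\end{proof}

The next definition is the algebraic counterpart of one signal observed at $m$ independent times.

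\begin{definition}
A \emph{record} consists of an algebraically closed field $K\supset\Bbbk$, commuting derivations $\partial_1,\dots,\partial_m$ of $K$ that vanish on $\Bbbk$, and tuples $z_i=(u_i,y_i)\in K^{M+1}$, such that
\begin{itemize}
\item[(R1)] $\partial_jz_i=0$ for $j\ne i$;
\item[(R2)] the $m$ sequences $(\partial_i^jz_i)_{j\ge0}$ satisfy the same polynomial relations over the field $C_K$ of common constants of the derivations.
\end{itemize}
\end{definition}

Records are the models of a first-order theory, since (R2) is expressed by one axiom for each finite set of monomials. Every signal gives a record. Indeed, let $K$ be an algebraic closure of the fraction field of the ring of complex-valued analytic functions on $I^m$, and take $\partial_i=\partial/\partial t_i$ and $z_i=z(t_i)$. Then $C_K=\C$, so (R2) holds.

In any record we define $J$, $F_{i,k}$, $D_i$ and $G_i$ as in Sections \ref{sec:def} and \ref{sec:method}, with $\partial_i^jz_i$ in place of $z^{(j)}(t_i)$. We abbreviate $E_1=\Bbbk$ and $E_{i+1}=F_{i,k_i}$, so that $E_i=F_{i,-1}$. By (R1), $\partial_iF_{i,k-1}\subset F_{i,k}$. Let $V_i\subset\X(K)$ be the common zero set of the $D_i^jG_i$, $j\ge0$. By (S1), the ideal of each irreducible component of $V_i$ is stable under $D_i$.

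\begin{lemma}\label{lem:transport}
For every component $X$ of $V_m$ there are components $X_i$ of $V_i$, with $X_m=X$, such that $X_1^\#=\dots=X_m^\#$.
\end{lemma}

\begin{proof}
Let $K_i$ be the algebraic closure in $K$ of $C_K(\partial_i^jz_i:j\ge0)$. Both $X$ and $H=X^\#$ are defined over $K_m$. For $j\neq m$, the derivation $\partial_j$ vanishes on $K_m$, so it preserves $\mathcal I(H)$. So does $\partial_m$: if $\varphi\in\mathcal I(H)$, then for every $w$,
\[
\xi_w\partial_m\varphi=\partial_m\xi_w\varphi=D_m\xi_w\varphi-\sum_\alpha u_m^\alpha\,\xi_\alpha\xi_w\varphi\in\mathcal I(X).
\]

Represent $1/\Delta$ by a new variable $b$, and take the reduced Gr\"obner basis of the preimage of $\mathcal I(H)$ in $K[a,b,x]$. Applying any $\partial_j$ to a basis element gives an element of the ideal that contains only standard monomials, and hence gives zero. Thus $H$ is defined over $C_K$.

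By (R2), there is a $C_K$-isomorphism $K_m\to K_i$ that sends $\partial_m^jz_m$ to $\partial_i^jz_i$ for all $j$. It carries $D_m^jG_m$ to $D_i^jG_i$, so it carries $X$ to a component $X_i$ of $V_i$. It commutes with the $\xi_\alpha$ and fixes $H$. Hence $X_i^\#=H$.
\end{proof}

\begin{lemma}\label{lem:drop}
If a component $X$ of $V_i$ is not defined over $F_{i,k_i-1}$, then
\[
d(X/E_{i+1})\le d(X/E_i)-(k_i+1).
\]
\end{lemma}

\begin{proof}
Otherwise, $d(X/F)=d(X/F')$ for $F=F_{i,k-1}$ and $F'=F_{i,k}$, with some $0\le k\le k_i$. Put $\mathfrak q=\mathcal I(X)\cap\Ob_F$ and $\mathfrak q'=\mathcal I(X)\cap\Ob_{F'}$. Then
\[
F'\otimes_F(\Ob_F/\mathfrak q)\longrightarrow\Ob_{F'}/\mathfrak q'
\]
is a surjection of domains of the same finite transcendence degree over $F'$. Such a map is injective. Indeed, lift a transcendence basis of the target. A nonzero element of the kernel would satisfy an equation with nonzero constant term over the polynomial ring in the lifted basis. That term would lie in the kernel, which is impossible. Hence $\mathfrak q'=F'\mathfrak q$.

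The derivation $D_i$ maps $\Ob_F$ into $\Ob_{F'}$ and preserves $\mathcal I(X)$. Therefore $D_i\mathfrak q\subset\mathfrak q'$. Also, $G_i\in\mathfrak q'$. So the ideal $\mathfrak qA_K$ is stable under $D_i$ and contains $G_i$, and its zero set lies between $X$ and $V_i$. Thus $X$ is a component of this zero set, which is defined over $F$. It follows that $X$ is defined over $F\subset F_{i,k_i-1}$, a contradiction.
\end{proof}

The two remaining lemmas serve to show that the count is sharp. Let $U$ be the set of indeterminates $u_l^{(j)}$, with $1\le l\le M$ and $j\ge0$. Put
\[
\delta_{l,j}=\frac{\partial}{\partial u_l^{(j)}},\qquad\mathcal D=\sum_\alpha u^\alpha\xi_\alpha+\sum_{l,j}u_l^{(j+1)}\delta_{l,j},\qquad Y_j=\mathcal D^jg .
\]
The following is a form of results in \cite{WS} and \cite[Proposition 4.7]{DPR}. We include a proof because we need it on every invariant subvariety.

\begin{lemma}\label{lem:rank}
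Let $Z$ be an invariant irreducible subvariety defined over an algebraically closed field $F\supset\Bbbk$, and let $d=d(Z/F)$. Then $Y_0,\dots,Y_{d-1}\in F(Z)(U)$ are algebraically independent over $F(U)$.
\end{lemma}

\begin{proof}
Let $s$ be the least index for which $Y_s$ is algebraic over $F(U)(Y_0,\dots,Y_{s-1})$. Let $\mathcal M$ be the relative algebraic closure of this field in $F(Z)(U)$. It is stable under $\mathcal D$. It is stable under $\delta_{l,j}$ for $j\ge s$, since these derivations kill $Y_0,\dots,Y_{s-1}$. As $[\delta_{l,j+1},\mathcal D]=\delta_{l,j}$, it is stable under all $\delta_{l,j}$.

By Taylor's formula, if a polynomial in $u$ over $F(Z)$ lies in $\mathcal M$, then so do its coefficients. Applied to $Y_0$, this gives $g_\alpha\in\mathcal M$. Applied to $\mathcal D\varphi=\sum_\alpha u^\alpha\xi_\alpha\varphi$, it shows that $\mathcal M\cap F(Z)$ is stable under all $\xi_\alpha$. So $\mathcal M$ contains the image of $\Ob$, and $s=\td_{F(U)}\mathcal M\ge d$.
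\end{proof}

A finite tuple $v$ of analytic functions is called \emph{free over} a field $F$ if its entries and all their derivatives are algebraically independent over $F$.

\begin{lemma}\label{lem:free}
(i) If $v$ is free over $F\subset\C$, and $\omega$ is a finite tuple of analytic functions whose first derivatives lie in $F(\omega,v)$, then $v$ is free over $F(\omega)$.

(ii) There are tuples of real entire functions, of any length, that are free over $\C(t)$.

(iii) Let $\hu$ be free over $\C$, let $p(\cdot)=(a,x(\cdot))$ be a solution with input $\hu$, and let $F$ be algebraically closed with $\Bbbk\subset F\subset\C$. Then the smallest variety $Z$ defined over $F$ that contains the trajectory is irreducible and invariant. Substitution of $p(\cdot)$ and $\hu$ embeds $F(Z)(U)$ in a field of functions, and it sends $Y_j$ to the $j$-th derivative of the output.
\end{lemma}

\begin{proof}
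(i) Order the derivatives of $v$ first by order and then by index. Suppose that $v_l^{(j)}$ is algebraic over $F(\omega)$ and its predecessors. By differentiation, the same holds for $v_l^{(s)}$ for all $s\ge j$. Hence
\[
\td_FF(\omega,v,\dots,v^{(s)})\le|\omega|+|v|(s+1)-(s-j+1),
\]
where $|\cdot|$ denotes the length of a tuple. For large $s$ this is less than $|v|(s+1)$, a contradiction.

(ii) Take entire functions whose Taylor coefficients at $0$ are real and algebraically independent over $\mathbb Q$. They are free over $\mathbb Q$. Now apply (i), with $\omega$ consisting of $t$ and any finitely many constants.

(iii) The variety $Z$ is irreducible because analytic functions on an interval form a domain. By (i), $\hu$ is free over $F(p(\cdot))\cong F(Z)$, which gives the embedding. If $\varphi\in A_F$ vanishes on the trajectory, then $\sum_\alpha\hu^\alpha(\xi_\alpha\varphi)(p(\cdot))=0$, so each $\xi_\alpha\varphi$ vanishes on it. The statement about $Y_j$ is the chain rule.
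\end{proof}

\subsection{Main theorems}

The following proposition is the central step.

\begin{prop}\label{prop:key}
Assume \eqref{eq:count} and $k_m\ge\nu$. In every record, every component of $V_m$ is defined over $F_{m,k_m-1}$.
\end{prop}

\begin{proof}
Suppose that the component $X$ is not. By Lemma \ref{lem:drop},
\begin{equation}\label{eq:last}
d(X/E_{m+1})\le d(X/E_m)-(k_m+1).
\end{equation}
Take $X_1,\dots,X_m$ from Lemma \ref{lem:transport}, and put $H=X^\#$ and $h_i=d(H/E_i)$.

First, suppose that for some $i<m$ the component $X_i$ is defined over $F_{i,k_i-1}$. Then $H=X_i^\#$ is defined over $E_m$, so $h_m=h_{m+1}$. By Lemma \ref{lem:hull}(ii),
\[
d(X/E_m)\le h_m=h_{m+1}\le d(X/E_{m+1})+\nu .
\]
This contradicts \eqref{eq:last}, since $k_m\ge\nu$.

Otherwise, Lemmas \ref{lem:hull}(ii) and \ref{lem:drop} give, for every $i<m$,
\[
h_{i+1}\le d(X_i/E_{i+1})+\nu\le d(X_i/E_i)-(k_i+1)+\nu\le h_i-(k_i+1-\nu).
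\]
Since also $h_{i+1}\le h_i$, we obtain $h_{i+1}\le h_i-e_i$. Now $h_1\le R$ and $k_m+1=\nu+e_m$, so \eqref{eq:last} gives
\[
0\le d(X/E_{m+1})\le h_m-\nu-e_m\le\rho-(e_1+\dots+e_m).
\]
This contradicts \eqref{eq:count}.
\end{proof}

\begin{theorem}\label{thm:main}
For every model \eqref{eq:model} and every design, the following are equivalent.
\begin{itemize}
\item[(a)] $\sum_{i=1}^m(k_i+1-\nu)_+\ge R-\nu+1$.
\item[(b)] The design is exact.
\item[(c)] There is a semialgebraic set $S$ with the following property for every signal and almost all $\bt$: $J(\bt)\in S$ if the signal is generated by the model, and $J(\bt)\notin S$ if $V(t)$ is empty for all $t\in I$.
\item[(d)] Some nonzero polynomial vanishes on all measurement vectors of all signals generated by the model.
\end{itemize}
If these hold, then for every $i$ with $k_i\ge\nu$ there is a rule $\Phi$, defined over $\Bbbk$, such that for every signal $\Phi_{J(\bt)}=V(t_i)$ outside the zero set of a nonzero analytic function on $I^m$.
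\end{theorem}

\begin{proof}
\emph{(a) implies (b) and the last assertion.} By (a), some index satisfies $k_i\ge\nu$. Given any such index, renumber the times so that $i=m$.

\emph{Step 1: finitely many equations.} Represent $1/\Delta$ by a new variable, as before. The degree of $D_m^jG_m$ is bounded by a linear function of $j$ that depends only on the model. Once $D_m^{j+1}G_m$ lies in the ideal generated by its predecessors, that ideal is stable under $D_m$. By (S2), there is therefore an integer $j_0$ such that, in every record,
\begin{equation}\label{eq:j0}
D_m^{j_0+1}G_m\in\langle G_m,\dots,D_m^{j_0}G_m\rangle .
\end{equation}
So $V_m$ is cut out by these $j_0+1$ generators, and the condition $p\in V_m$ is expressed by one first-order formula in all records.

\emph{Step 2: only the measured values matter.} Consider two records, with points $p\in V_m$ and $\tilde p\in\X(\tilde K)$, such that $(J,p)$ and $(\tilde J,\tilde p)$ satisfy the same polynomial equations over $\Bbbk$. We claim that $\tilde p\in\tilde V_m$.

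There is a $\Bbbk$-isomorphism $\sigma$ between the algebraic closures of $\Bbbk(J,p)$ and $\Bbbk(\tilde J,\tilde p)$ with $\sigma(J,p)=(\tilde J,\tilde p)$. The identity $\sigma\partial_m=\tilde\partial_m\sigma$ holds on the generators listed in \eqref{eq:fields} for $F_{m,k_m-1}$. Derivations extend uniquely to algebraic extensions, so it holds on all of $F_{m,k_m-1}$.

Let $X$ be a component of $V_m$ containing $p$. By Proposition \ref{prop:key}, $\mathcal I(X)$ has generators $Q_1,\dots,Q_s$ with coefficients in $F_{m,k_m-1}$. The elements $G_m$ and $D_mQ_j$ lie in $\mathcal I(X)$ and have coefficients in $F_{m,k_m}$. They are therefore combinations of $Q_1,\dots,Q_s$ over $A_{F_{m,k_m}}$. Applying $\sigma$, we see that $\langle\sigma Q_1,\dots,\sigma Q_s\rangle$ contains $\tilde G_m$ and is stable under $\tilde D_m$. This ideal vanishes at $\tilde p$, which proves the claim.

\emph{Step 3: one rule for all records.} Take a record and a point $p\in V_m$. By Step 2, the polynomial equations and inequations over $\Bbbk$ satisfied by $(J,p)$, together with the axioms of records, imply $p\in V_m$. By the compactness theorem, a finite conjunction of them already does so. The conjunctions obtained in this way, over all records and points, cover the formula $p\in V_m$. By compactness again, finitely many of them cover it. Their disjunction is a rule $\Phi$ with $\Phi_J=V_m$ in every record.

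\emph{Step 4: evaluation at real times.} Take the record of a signal. In its field $K$, we have
\begin{equation}\label{eq:sentence}
\text{for all }p\in\X:\qquad p\in\Phi_J\iff(D_m^jG_m)(p)=0\ \text{ for }0\le j\le j_0 .
\end{equation}
By quantifier elimination for algebraically closed fields, \eqref{eq:sentence} is equivalent to a Boolean combination of polynomial equations over $\Bbbk$ in finitely many of the functions $z^{(j)}(t_i)$. Each of these polynomials is an analytic function on $I^m$. Remove the zeros of those that do not vanish identically. At the remaining $\bt$, statement \eqref{eq:sentence} holds over $\C$ for the evaluated coefficients.

The membership \eqref{eq:j0} holds with coefficients that are quotients of analytic functions on $I^m$. Remove also the zeros of a common denominator. By differentiating \eqref{eq:j0}, we see that at the remaining $\bt$ the equations with $j\le j_0$ imply all the others. Finally, $(D_m^jG_m)(p)$ evaluated at $\bt$ is the $j$-th derivative at $t_m$ of the output error of the solution through $p$. This error is analytic, so $\Phi_{J(\bt)}=V(t_m)$.

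\medskip
\emph{(b) implies (c).} Take for $S$ the set of real vectors $J$ with $\Phi_J\ne\emptyset$.

\medskip
\emph{(c) implies (d).} Fix distinct times $\bt$ and any real vector $J^0$. Take an $(M+1)$-tuple from Lemma \ref{lem:free}(ii), and add Hermite interpolation polynomials to obtain a signal with $J(\bt)=J^0$. This signal is free over $\C$. The derivatives of a local output of the model have transcendence degree at most $N$ over $\C(\hu,\dot\hu,\dots)$. Hence $V(t)$ is empty for all $t$.

If $J^0$ were an interior point of $S$, the measurement vectors of this signal would lie in $S$ for an open set of times, contrary to (c). So $S$ has empty interior. Being semialgebraic, it lies in the zero set of a nonzero polynomial. This polynomial vanishes on the measurement vectors of each signal generated by the model for almost all $\bt$, and by continuity for all $\bt$.

\medskip
\emph{(d) implies (a).} Suppose that (a) fails, so that
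\[
\gamma=\rho-(e_1+\dots+e_m)\ge0 .
\]
Let $\Bbbk_1\subset\C$ be any countable algebraically closed field containing $\Bbbk$. We construct a signal generated by the model such that the entries of $J(\bt)$ are algebraically independent over $\Bbbk_1$ for almost all $\bt$. This contradicts (d), since $\Bbbk_1$ can be chosen to contain the coefficients of the polynomial.

Choose a real point $p_0$ whose coordinates are algebraically independent over $\Bbbk_1$, and a real input $\hu$ that is free over $\C$. Let $p(\cdot)$ be the solution with $p(0)=p_0$, on an interval $I$, and let $\hy$ be its output. Write $\theta(t)$ for the family $(\varphi(p(t)))_{\varphi\in\Ob}$. For almost all $\bt$, every polynomial relation over $\Bbbk_1$ among the numbers $p(t_i)$ and $z^{(j)}(t_i)$ holds identically on $I^m$. Fix such a $\bt$. Then the following holds.
\begin{itemize}
\item[$(*)$] Over any field generated by $\Bbbk_1$ and values of these functions at the times other than $t_i$, the values at $t_i$ satisfy the same algebraic relations as the functions themselves.
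\end{itemize}

For this signal, put $E_i=\Bbbk_1(J_1,\dots,J_{i-1})$ and $d_i=\td(\theta(t_m)/E_i)$, for $1\le i\le m$. Let $Z_i$ be the smallest variety defined over the algebraic closure $\overline{E_i}$ that contains the trajectory. By $(*)$, $d_i=d(Z_i/\overline{E_i})$. By the choice of $p_0$, we have $Z_1=\X$ and $d_1=R$.

By Lemma \ref{lem:free}(iii), the Zariski closure of the trajectory over $\C$ is invariant, so it contains the orbit closure of $p_0$. Lemmas \ref{lem:hull}(i) and \ref{lem:rank} now show that $\hy,\dots,\hy^{(\nu-1)}$, together with $\hu$ and all its derivatives, are algebraically independent over $\C$. By $(*)$, for $i<m$,
\[
\td\bigl(J_i/E_i(\theta(t_m))\bigr)\ge|J_i|-e_i .
\]
Computing $\td(J_i,\theta(t_m)/E_i)$ in the two possible orders, we obtain
\[
d_i-d_{i+1}=\td(J_i/E_i)-\td\bigl(J_i/E_i(\theta(t_m))\bigr)\le e_i .
\]
Hence, for all $i\le m$,
\begin{equation}\label{eq:di}
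d_i\ge R-\sum_{j<i}e_j\ge\nu+e_i+\gamma\ge k_i+1+\gamma .
\end{equation}
Apply Lemmas \ref{lem:free}(iii) and \ref{lem:rank} to $Z_i$, and then $(*)$. Since $d_i\ge k_i+1$, the entries of $J_i$ are algebraically independent over $E_i$. This holds for every $i$, so the entries of $J(\bt)$ are algebraically independent over $\Bbbk_1$.
\end{proof}

The next statement involves only quantities that are available from the method of \cite{KY}.

\begin{corollary}\label{cor}
Let $\ell$ be the order in $y$ of the input-output equation \eqref{eq:io}, and let $r=\td_\Bbbk\Bbbk(c_1,\dots,c_L)$. A design is exact if it satisfies \eqref{eq:universal}, or if
\[
\sum_i(k_i+1-\ell)_+\ge r+1 .
\]
In particular, measuring up to order $\ell$ at $r+1$ times is exact, and so is measuring up to order $\ell+r$ at one time.
\end{corollary}

\begin{proof}
Suppose that $\nu\le\nu'$, $R\le\nu'+\rho'$ and $\sum_i(k_i+1-\nu')_+\ge\rho'+1\ge1$. At least one term of this sum is positive, so
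\[
\sum_ie_i\ge\rho'+1+(\nu'-\nu)\ge\rho+1 .
\]
The pair $(\nu',\rho')=(N,n)$ satisfies the first two inequalities. It remains to check them for $(\ell,r)$.

Equation \eqref{eq:io} makes $Y_0,\dots,Y_\ell$ algebraically dependent over $\Bbbk(c)(U)$. By differentiation, all the $Y_j$ together have transcendence degree at most $\ell$ over this field, and thus at most $\ell+r$ over $\Bbbk(U)$. Lemma \ref{lem:rank} for $Z=\X$ gives $R\le\ell+r$. Next, let $p_0$ have algebraically independent coordinates over $\Bbbk$. The parameter is constant on its orbit closure, and \eqref{eq:io} remains a nontrivial relation there. Lemmas \ref{lem:hull}(i) and \ref{lem:rank} give $\nu\le\ell$.
\end{proof}

One may know in advance that the signal comes from the model, as is the case for the pseudo-data of \cite{KY}. This lowers the threshold by at most one.

\begin{theorem}\label{thm:promise}
Suppose that there are an index $i$ and a rule $\Phi$ such that $\Phi_{J(\bt)}=V(t_i)$ for every signal generated by the model and almost all $\bt$. Then $e_1+\dots+e_m\ge\rho$.
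\end{theorem}

\begin{proof}
Renumber so that $i=m$, and suppose that $\gamma\ge1$. Use the signal constructed in the last part of the proof of Theorem \ref{thm:main}, with $\Bbbk_1$ chosen so that $\Phi$ is defined over it. Choose $\bt$ satisfying $(*)$ and $\Phi_{J(\bt)}=V(t_m)$. By Lemma \ref{lem:free}(i) and $(*)$, the input entries of $J_m$ are algebraically independent over $E_m(\theta(t_m))$. There are $k_m+1$ output entries, so \eqref{eq:di} gives
\begin{equation}\label{eq:trans}
\td\bigl(\theta(t_m)/\Bbbk_1(J(\bt))\bigr)\ge d_m-(k_m+1)\ge1 .
\end{equation}

Let $p'(\cdot)$ be the local solution through any point of $V(t_m)$. Apply Lemma \ref{lem:free}(iii), with $F=\C$, to two copies of the model driven by the same input, and let $Z$ be the closure of the trajectory $(p(\cdot),p'(\cdot))$. The two outputs agree, so $g_\alpha(p)-g_\alpha(p')$ vanishes on $Z$ for each $\alpha$. By invariance, so does $(\xi_wg_\alpha)(p)-(\xi_wg_\alpha)(p')$. Thus every element of $\Ob$ is constant on $V(t_m)$.

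This set is nonempty and defined over $\Bbbk_1(J(\bt))$, so it has a point that is algebraic over that field. Hence $\theta(t_m)$ is algebraic over $\Bbbk_1(J(\bt))$, contrary to \eqref{eq:trans}.
\end{proof}

Finally, we justify the procedure of Section \ref{sec:method}.

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:universal} and $k_m\ge N$. For every signal and almost all $\bt$, Algorithm \ref{alg} returns $V(t_m)$.
\end{theorem}

\begin{proof}
For almost all $\bt$, evaluation is an isomorphism $\Bbbk(J)\to\Bbbk(J(\bt))$. The run of the algorithm on the measured numbers is then a copy of its run in the record of the signal. By Corollary \ref{cor} and the proof of Theorem \ref{thm:main}, we have $V_m=\Phi_J$, and $V(t_m)=\Phi_{J(\bt)}$ for almost all $\bt$. So it suffices to show that the run in the record returns $V_m$.

A returned prime contains $G_m$ and is stable under $D_m$, so its zero set lies in $V_m$. Conversely, let $X$ be a component of $V_m$, and take $X_1,\dots,X_m$ from Lemma \ref{lem:transport}. The $\xi_\alpha$ kill the functions of $a$. Hence $X_i$ and $X_i^\#$ have the same closure $B$ of their projections to the parameter space, and $B$ does not depend on $i$.

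We claim that at the start of stage $i$ the list contains the ideal of $B_i\times K^N$, for an irreducible variety $B_i\supset B$ such that
\begin{equation}\label{eq:invariant}
B_i=B\qquad\text{or}\qquad\dim B_i\le n-\sum_{j<i}(k_j+1-N)_+ .
\end{equation}
This is clear for $i=1$. Assume it for $i$, and put $Z_{-1}=B_i\times K^N$. Since $\mathcal I(X_i)$ contains $G_i$ and is stable under $D_i$, we can successively choose varieties $Z_k\supset X_i$ among the replacements of $Z_{k-1}$. If $Z_k=Z_{k-1}$ for some $k$, then $Z_k\subset V_i$. In this case $Z_k=X_i$, and it is unchanged for the rest of step 2(a). Otherwise the dimension drops every time, and
\begin{equation}\label{eq:dimdrop}
\dim Z_{k_i}\le\dim B_i-(k_i+1-N).
\end{equation}
Let $B_{i+1}$ be the closure of the projection of $Z_{k_i}$. Then $B\subset B_{i+1}\subset B_i$, and in both cases \eqref{eq:invariant} holds for $i+1$.

At stage $m$, inequality \eqref{eq:dimdrop} is impossible. If $B_m=B$, it gives $\dim X<\dim B$, because $k_m\ge N$. Otherwise, it gives $\dim X<0$ by \eqref{eq:invariant} and \eqref{eq:universal}. Hence $X$ is returned.
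\end{proof}

\section{Conclusion}

For single-output polynomial models and analytic signals, we have determined when finitely many measured derivatives yield, by an algebraic rule, all parameters and states that reproduce the signal. This happens as soon as the model imposes one polynomial relation on the measurements, and \eqref{eq:count} says exactly when it does. A single rule then covers generic, degenerate and incompatible signals, and the number of measurements needed is bounded independently of the degree of the model.

The results concern exact data at almost all times, and the lower bounds concern rules that do not use the times themselves. The existence of a rule at the sharp threshold is proved by compactness, while the explicit algorithm covers the designs \eqref{eq:universal}. Computing $\nu$, bounding the size of the rule, and finding the sharp count for several outputs are left for further study.

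\end{document}
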